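\documentclass[11pt,tbtags]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\def\P{{\mathbb P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title[Sequential testing with shared costs]{The value of coordination in sequential testing with shared observation costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Bayesian sequential testing of $n$ independent Brownian drifts when each coordinate has its own stopping time, and the running cost is a strictly increasing submodular function of the set still observed. For symmetric priors and penalties, we prove that there is a unique best system of independent one-dimensional tests. Its excess risk is at most the sum of the squared pairwise interactions of the cost, measured in units of the smallest marginal cost. This sum is bounded in $n$ if the cost is $n$ times a smooth concave function, with positive derivative, of the observed fraction. For general priors, and for detection problems with additive penalties, the same bound holds after integration over a linear surcharge. In the limit of many identical symmetric tests, we determine for which concave costs with positive slope the optimal test has a deadline.
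\end{abstract}

\maketitle

\section{Introduction}

In the classical Wiener testing problem one observes $X_t=\mu Yt+W_t$ and has to decide whether $Y=0$ or $Y=1$. If each unit of time has the same price, then the Bayes test stops when the posterior probability leaves an interval, see \cite{S}.

Ekstr\"om and Wang \cite{EW} considered several independent processes of this kind. In their problem (ST3), two coordinates are stopped at separate times, and the price of observing both need not be the sum of the individual prices. They proved that the value function is concave in each variable and deduced the shape of the stopping region. With $n$ coordinates, such a problem is a nested system of $2^n-1$ free-boundary problems in up to $n$ variables, and its shape does not tell the tester what to do. We ask whether the tester needs to solve this system at all.

Let $c(A)$ be the cost per unit of time of observing the coordinates in $A$. We assume that $c$ is strictly increasing and submodular, so that a coordinate is cheaper to observe when more of the others are observed. Let $V$ be the minimal risk. Let $U$ be the minimal risk among \emph{decentralised} procedures, in which each coordinate is stopped using its own observations only. We call $U-V$ the value of coordination. Put
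\[
\Delta=\sum_{i<j}\Big(\frac{\delta_{ij}}{m}\Big)^2,
\]
where $m$ is the smallest marginal cost and $\delta_{ij}$ is the largest effect of coordinate $j$ on the marginal cost of coordinate $i$.

{\bf Testing and detection:} For arbitrary priors and additive penalties with terminal part in $[0,1]$, Theorem~\ref{general} shows that
\[
\frac1m\int_0^\infty (U_r-V_r)\,dr\le\Delta,
\]
where the index $r$ refers to the cost $c(A)+r|A|$.

{\bf Symmetric testing:} If all priors equal $1/2$ and each wrong decision costs one unit, then no integration is needed. For all $n$ and all drifts,
\begin{equation}\label{main}
0\le U-V\le\Delta
\end{equation}
(Theorem~\ref{upper}). The best decentralised procedure is unique. It consists of tests with continuous non-increasing boundaries, and it is found by iterating one-dimensional problems. For pairwise discounts, \eqref{main} is sharp up to a factor that depends only on the ranges of the drifts and of the marginal costs (Theorem~\ref{lower}).

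{\bf Many coordinates:} Consider identical symmetric tests and $c(A)=nC(|A|/n)$, where $C$ is concave and $C'(1)>0$. The risk is then of order $n$. If $C$ is twice continuously differentiable, \eqref{main} shows that coordination saves only a bounded amount in total. Without any smoothness, we show that the optimal test in the limit $n\to\infty$ ends by a fixed time if and only if
\[
\int_0^1\frac{s}{C(s)^2}\,ds<\infty
\]
(Theorem~\ref{deadline}). Truncated tests are usually derived from an imposed horizon, as in \cite{GP}. Here they arise from economies of scale.

Tests of several hypotheses have mostly been studied as the error probabilities tend to zero, see \cite{LS} and \cite{XF} for recent results. A mean field game of sequential testing is treated in \cite{CZ}, lattice methods are applied to mean field games of timing in \cite{CDL}, and convergence of large multiple stopping problems to a mean field limit is proved in \cite{TTZ}.

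The closest result to \eqref{main} that we know of is due to Jackson and Lacker \cite{JL}. They bound the value of coordination for controlled diffusions by squared mixed derivatives of the cost, under convexity assumptions. Without convexity, the rate $1/n$ per particle is obtained in \cite{CJMS} for mean field control, on an open dense set of initial conditions. These results do not cover stopping, and our limit problem is a concave minimisation over the law of the stopping time. For general increasing submodular costs, the correlation gap \cite{ADSY} shows that making the stopping times independent increases the observation cost by a factor of at most $e/(e-1)$. In the mean field case this allows an error of order $n$.

We use two classical tools of submodular optimisation: the monotone comparison of Topkis \cite{T} and the threshold rounding behind the Lov\'asz extension \cite{L}. We apply the rounding to the conditional law of each stopping time given its own coordinate, and control the error by concentration. Brownian scaling then limits the response of the optimal times to a change in price. The use of scaling to obtain uniqueness is in the spirit of Krasnosel'skii's theory of concave operators \cite{K}.

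Section~\ref{2} contains the model. The general bound is proved in Section~\ref{3}, symmetric testing is treated in Section~\ref{4}, and Section~\ref{5} concerns the limit of many coordinates.

\section{The set-up with shared costs}
\label{2}

We use the observation model of \cite{EW}. For $i=1,\dots,n$, let
\[
dX^i_t=\mu_iY^i_t\,dt+dW^i_t,\qquad X^i_0=0,
\]
where $\mu_i>0$. The process $Y^i$ starts at $1$ with probability $\pi_i$. Otherwise it starts at $0$ and jumps to $1$ at rate $\lambda_i\ge0$. The processes $Y^i$ and the Brownian motions $W^i$ are all independent. Let $\F^i$ and $\F^X$ be the usual augmentations of the filtrations of $X^i$ and $X$, and let $\Pi^i_t=\E[Y^i_t\,|\,\F^i_t]$. Stopping coordinate $i$ at time $t$ incurs the penalty
\[
Z^i_t=g_i(\Pi^i_t)+\int_0^th_i(\Pi^i_s)\,ds,
\]
where $g_i:[0,1]\to[0,1]$ and $h_i:[0,1]\to[0,\infty)$ are continuous. Quickest detection corresponds to $\lambda_i>0$, $g_i(\pi)=1-\pi$ and $h_i(\pi)$ proportional to $\pi$. By \emph{symmetric testing} we mean the case
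\[
\lambda_i=0,\qquad \pi_i=\tfrac12,\qquad g_i(\pi)=\pi\wedge(1-\pi),\qquad h_i=0 .
\]

A \emph{procedure} is a vector $\tau=(\tau_1,\dots,\tau_n)$ of $\F^X$-stopping times with finite means. It is \emph{decentralised} if each $\tau_i$ is an $\F^i$-stopping time. With $A_t(\tau)=\{i:\tau_i>t\}$, the risk is
\[
J(\tau)=\E\Big[\sum_{i=1}^nZ^i_{\tau_i}+\int_0^\infty c(A_t(\tau))\,dt\Big].
\]
We write $V$ for its infimum over all procedures and $U$ for its infimum over decentralised procedures.

\begin{assumption}\label{ass}
We have $c(\emptyset)=0$, and the marginal costs
\[
D_i(A)=c(A\cup\{i\})-c(A),\qquad i\notin A,
\]
are strictly positive and non-increasing in $A$.
\end{assumption}

This assumption is in force throughout. Let $m$ and $M$ be the smallest and the largest marginal cost. For $i\ne j$, let $\delta_{ij}$ and $\underline\delta_{ij}$ be the maximum and the minimum of $D_i(A)-D_i(A\cup\{j\})$ over sets $A$ containing neither $i$ nor $j$. Both are symmetric in $i$ and $j$. Put
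\[
\delta_i^2=\sum_{j\ne i}\delta_{ij}^2,\qquad
\Delta=\frac1{m^2}\sum_{i<j}\delta_{ij}^2=\frac1{2m^2}\sum_i\delta_i^2 .
\]
The following examples satisfy Assumption~\ref{ass}.

\begin{itemize}
\item[(SC1)] Problem (ST3) of \cite{EW} with $0<\gamma\le1/2$. Here $n=2$, $c(\{1,2\})=c_0$ and $c(\{i\})=(1-\gamma)c_0$, so $\Delta=(1-2\gamma)^2/\gamma^2$.
\item[(SC2)] Pairwise discounts:
\[
c(A)=\sum_{i\in A}c_i-\sum_{i,j\in A,\ i<j}d_{ij},
\]
with $d_{ij}=d_{ji}\ge0$ and $c_i>\sum_{j\ne i}d_{ij}$. Here $\delta_{ij}=\underline\delta_{ij}=d_{ij}$.
\item[(SC3)] Volume discounts: $c(A)=nC(|A|/n)$, where $C$ is concave on $[0,1]$, $C(0)=0$, and the left derivative $C'(1)$ is positive. A jump of $C$ at $0$ is allowed and represents an overhead. If $C\in C^2[0,1]$, then $\delta_{ij}\le\|C''\|_\infty/n$ and
\begin{equation}\label{volume}
\Delta\le\frac{\|C''\|_\infty^2}{2C'(1)^2}.
\end{equation}
\end{itemize}

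\begin{remark}
We allow $\tau_i$ to depend on the further paths of coordinates that have already been stopped. This can only decrease $V$, so our upper bounds on $U-V$ also hold when such information is unavailable. The procedure used for the lower bound does not use it. The formulations in \cite{EW} with a single common stopping time are not covered here.
\end{remark}

\subsection{The one-dimensional case}

Consider symmetric testing of one coordinate, and drop the index. Put $R_t=|X_t-\mu t/2|$ and $G(x)=1/(1+e^{\mu x})$, so that $Z_t=G(R_t)$. The innovation representation and Tanaka's formula give
\begin{equation}\label{R}
dR_t=\frac\mu2\tanh\Big(\frac{\mu R_t}2\Big)dt+dB_t+dL_t,
\end{equation}
where $B$ is a Brownian motion and $L$ increases only when $R=0$. Since $G'(0)=-\mu/4$, It\^o's formula yields
\begin{equation}\label{gain}
\E_x[G(R_\tau)]=G(x)-\frac\mu4\E_x[L_\tau].
\end{equation}

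Let $(R',L')$ solve \eqref{R} with the same $B$, with a parameter $\mu'\ge\mu\ge0$, and with $R'_0\ge R_0$. Then
\begin{equation}\label{comp}
R'\ge R\quad\text{and}\quad L-L'\text{ is non-decreasing}.
\end{equation}
The first claim is the comparison theorem for reflected equations. For the second, note that $R'-R$ is continuous and of finite variation, so $d(R'-R)$ does not charge its zero set. That set contains $\{R'=0\}$, where both drifts vanish. Hence $dL'=\one_{\{R'=0\}}dL$.

For a constant cost rate $k>0$, it is optimal to stop when $R$ reaches a level $a(k)\in(0,\infty)$, which depends continuously on $\mu$ and $k$, see \cite[Section 21]{PS}. We need a time-dependent version. A \emph{boundary rule} is a stopping time $\inf\{t:R_t\ge b(t)\}$ with $b:[0,\infty)\to[0,\infty)$ continuous and non-increasing, and $b(0)>0$. Its law has no atoms.

\begin{lemma}\label{linear}
Let $k:[0,\infty)\to[m,\infty]$ be non-decreasing and finite exactly on $[0,T)$, where $0<T\le\infty$. Then
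\begin{equation}\label{lin}
\E\Big[G(R_\tau)+\int_0^\tau k(t)\,dt\Big]
\end{equation}
is minimised by a boundary rule with $b\le a(m)$ and $\{b>0\}=[0,T)$. This holds in every filtration in which $B$ is a Brownian motion.

If $k\le M$, then $b\ge a(M)$. In this case, let $d\ge0$ and let $\tau$ be a stopping time with $R_\tau\ge b(\tau)$ and $\tau\le\inf\{t:R_t\ge b(t)+d\}$. Then \eqref{lin} exceeds its minimum by at most $Md^2$.
\end{lemma}

\begin{proof}
Let
\[
w(t,x)=\sup_\tau\E_x\Big[\frac\mu4L_\tau-\int_t^{t+\tau}k(s)\,ds\Big].
\]
As a function of the posterior probability $\pi$, the Bayes risk $G-w$ is concave, symmetric, and between $0$ and $\pi\wedge(1-\pi)$. Thus $w$ is Lipschitz in $x$, uniformly in $t$, and $\{w=0\}=\{x\ge b(t)\}$ for some function $b$. For $\varepsilon>0$ we have
\[
w(t+\varepsilon,x)\le w(t,x)\le\E_x\Big[\frac\mu4L_\varepsilon+w(t+\varepsilon,R_\varepsilon)\Big].
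\]
Hence $w$ is continuous, and $b$ is non-increasing and right-continuous. Comparison with constant rates gives the bounds on $b$. Since $\E_0[L_\varepsilon]$ is of order $\sqrt\varepsilon$, we have $b>0$ exactly on $[0,T)$. The hitting time of $\{w=0\}$ is optimal by the general theory in \cite[Chapter I]{PS}.

Suppose that $b(t)<x<b(t-)$, and start at $(t-\varepsilon,x)$. With probability $1-o(\varepsilon)$, the process stays in $(b(t),b(t-))$ for time $\varepsilon$. It is then stopped at time $t$ with no local time collected. On the complementary event, the strong Markov property and \eqref{gain} bound the expected gain by $o(\varepsilon)$. Thus $w(t-\varepsilon,x)\le-m\varepsilon+o(\varepsilon)<0$, which is impossible. So $b$ is continuous.

Now let $k\le M$. The process $w(t,R_t)+\frac\mu4L_t-\int_0^tk$ is a continuous martingale minus an increasing process $H$, which grows only on $\{w=0\}$. The excess risk of $\tau$ is $\E[H_\tau]$. By Tanaka's formula, the finite variation part of the non-negative semimartingale $w(t,R_t)$ is a non-negative measure on its zero set. Hence $dH_t\le k(t)\one_{\{R_t\ge b(t)\}}dt$; compare \cite{J}. The finite variation part of $R-b$ is non-decreasing, so It\^o's formula for $((R-b)^+)^2$ gives
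\[
\E\int_0^\tau\one_{\{R_t\ge b(t)\}}\,dt\le d^2.\qedhere
\]
\end{proof}

\section{The value of coordination}
\label{3}

In this section the priors and penalties are general. For $r\in\mathbb R$, put
\[
J_r(\tau)=J(\tau)+r\sum_i\E[\tau_i].
\]
For $r\ge0$, let $V_r$ and $U_r$ be the corresponding values.

\subsection{Lattice properties}

Minima, maxima and inequalities between procedures are understood coordinatewise and almost surely. A functional $I$ is \emph{submodular} if
\[
I(\tau\wedge\tau')+I(\tau\vee\tau')\le I(\tau)+I(\tau').
\]
Each $J_r$ is submodular. Indeed, the penalties and the surcharge give equality, and $c(A\cap A')+c(A\cup A')\le c(A)+c(A')$. The next lemma follows \cite{T}.

\begin{lemma}\label{topkis}
Let $I$ be real-valued and submodular on a class of procedures that is closed under $\wedge$ and $\vee$.
\begin{itemize}
\item[(i)] If $\sigma$ minimises $I$, then $I(\tau\wedge\sigma)\le I(\tau)$ and $I(\tau\vee\sigma)\le I(\tau)$.
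\item[(ii)] If $\sigma$ minimises $I$, if $I'-I$ is strictly increasing, and if $I'(\sigma')\le I'(\sigma'\wedge\sigma)$, then $\sigma'\le\sigma$.
\item[(iii)] Suppose that $I$ is bounded below and that its sublevel sets are closed under monotone limits. Then $I$ has a minimiser.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is immediate. It gives $(I'-I)(\sigma')\le(I'-I)(\sigma'\wedge\sigma)$, which proves (ii). For (iii), choose $\tau^l$ with $I(\tau^l)\le\inf I+2^{-l}$. Submodularity gives $I(\tau^l\wedge\dots\wedge\tau^{l'})\le\inf I+2^{1-l}$. Letting first $l'$ and then $l$ tend to infinity shows that $\liminf_l\tau^l$ is a minimiser.
\end{proof}

The following construction turns a stopping time for all coordinates into a family of stopping times for one coordinate.

\begin{lemma}\label{quantile}
Let $\tau$ be a procedure, and let $p^i_t=\P(\tau_i>t\,|\,\F^i_\infty)$ be defined by a regular conditional law. For $0<u<1$, put $\tau^u_i=\inf\{t:p^i_t\le u\}$. Then $\tau^u$ is a decentralised procedure with $A_t(\tau^u)=\{i:p^i_t>u\}$. Moreover,
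\begin{equation}\label{mix}
\E[H_{\tau_i}]=\int_0^1\E[H_{\tau^u_i}]\,du
\end{equation}
for every non-negative continuous $\F^i_\infty$-measurable process $H$.
\end{lemma}

\begin{proof}
By independence of the coordinates, the conditional probability of an event in $\F^X_t$ given $\F^i_\infty$ is $\F^i_t$-measurable. Hence $\{\tau^u_i>t\}=\{p^i_t>u\}\in\F^i_t$. The function $u\mapsto\tau^u_i$ is the decreasing conditional quantile function of $\tau_i$. This gives \eqref{mix} and $\E[\tau^u_i]\le\E[\tau_i]/u$.
\end{proof}

Let $\bar\sigma_i$ minimise $\E[Z^i_\tau+m\tau]$ over $\F^i$-stopping times. It exists by Lemma~\ref{topkis}(iii) and Fatou's lemma, and comparison with immediate stopping gives
\begin{equation}\label{mean}
\E[\bar\sigma_i]\le g_i(\pi_i)/m\le1/m .
\end{equation}
By \eqref{mix}, $\bar\sigma_i$ is also optimal among $\F^X$-stopping times. Therefore
\[
\E[Z^i_{\tau_i\wedge\bar\sigma_i}-Z^i_{\tau_i}]
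=\E[Z^i_{\bar\sigma_i}-Z^i_{\tau_i\vee\bar\sigma_i}]
\le m\,\E[(\tau_i-\bar\sigma_i)^+].
\]
Since all marginal costs are at least $m$, it follows that
\begin{equation}\label{cap}
J_r(\tau\wedge\bar\sigma)\le J_r(\tau),\qquad r\ge0 .
\end{equation}

Let $\mathcal S$ be the class of decentralised procedures $\rho\le\bar\sigma$. For every $r\in\mathbb R$, choose a minimiser $\sigma^r$ of $J_r$ in $\mathcal S$. By Lemma~\ref{topkis} and dominated convergence, these minimisers exist and are non-increasing in $r$. By \eqref{cap}, $J_r(\sigma^r)=U_r$ for $r\ge0$. The same argument shows that $V$ is attained.

\begin{proposition}\label{growth}
For $\rho\in\mathcal S$ we have $J(\rho)\ge U+Q(\rho)$, where
\[
Q(\rho)=\sum_i\int_0^\infty\E\big[(\rho_i-\sigma^{-z}_i)^++(\sigma^z_i-\rho_i)^+\big]\,dz .
\]
\end{proposition}

\begin{proof}
For $z\ge0$, put
\[
f(z)=\sum_i\E[(\sigma^z_i-\rho_i)^+],\qquad\varphi(z)=J(\rho\vee\sigma^z)+zf(z).
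\]
Apply Lemma~\ref{topkis}(i) to $J_z$, first with $\tau=\rho$ and then with $\tau=\rho\vee\sigma^{z'}$, where $z'>z$. This gives
\[
\varphi(z)\le J(\rho),\qquad\varphi(z')-\varphi(z)\ge(z'-z)f(z').
\]
Since $f$ is monotone, summing over fine partitions yields
\[
J(\rho)\ge J(\rho\vee\sigma^0)+\int_0^\infty f(z)\,dz.
\]

Next put $\rho'=\rho\vee\sigma^0$. Repeat the argument with $J_{-z}$, with
\[
\tilde f(z)=\sum_i\E[(\rho'_i-\sigma^{-z}_i)^+]=\sum_i\E[(\rho_i-\sigma_i^{-z})^+]
\]
and with $\tilde\varphi(z)=J(\rho'\wedge\sigma^{-z})+z\tilde f(z)$. It gives $J(\rho')\ge J(\sigma^0)+\int_0^\infty\tilde f(z)\,dz$.
\end{proof}

\subsection{The general bound}

We interpret $e^{-2z^2/\delta_i^2}$ as $0$ when $\delta_i=0$.

\begin{theorem}\label{general}
For every $r\ge0$,
\begin{equation}\label{key}
0\le U_r-V_r\le\sum_{i=1}^n\int_0^\infty e^{-2z^2/\delta_i^2}\,\E[\sigma_i^{r-z}-\sigma_i^{r+z}]\,dz .
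\end{equation}
Consequently,
\[
\frac1m\int_0^\infty(U_r-V_r)\,dr\le\Delta .
\]
\end{theorem}

\begin{proof}
We take $r=0$. The general case, including Proposition~\ref{growth}, has the same proof, since the surcharge does not change the $\delta_{ij}$ and \eqref{cap} remains valid. By \eqref{cap}, it suffices to bound $J(\tau)$ from below for $\tau\le\bar\sigma$. The procedures $\tau^u$ of Lemma~\ref{quantile} then belong to $\mathcal S$.

Fix $t$. Order the coordinates by decreasing $p^i_t$, breaking ties by index. Let $P_i$ be the set of coordinates that precede $i$, and put $y_i=D_i(P_i)$. For every set $A$,
\[
c(A)=\sum_{i\in A}D_i(A\cap P_i)\ge\sum_{i\in A}y_i .
\]
Equality holds if $A$ is an initial segment of the order, and each $A_t(\tau^u)$ is such a segment. Therefore
\begin{equation}\label{greedy}
c(A_t(\tau))-\int_0^1c(A_t(\tau^u))\,du\ge\sum_iy_i\big(\one_{\{\tau_i>t\}}-p^i_t\big).
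\end{equation}

Condition on $\F^i_\infty$, and write $\P^i$ and $\E^i$ for the conditional law and expectation. The indicators $\one_{\{j\in P_i\}}$, $j\ne i$, are now independent, because each is a function of $p^j_t$. Changing the $j$th indicator changes $y_i$ by at most $\delta_{ij}$. The bounded differences inequality \cite{M} thus shows that $\xi=y_i-\E^i[y_i]$ satisfies
\[
\P^i(\xi>z)\vee\P^i(\xi<-z)\le e^{-2z^2/\delta_i^2}.
\]
Moreover,
\[
\E^i\big[y_i(\one_{\{\tau_i>t\}}-p^i_t)\big]=\E^i[\xi\one_{\{\tau_i>t\}}]=-\E^i[\xi\one_{\{\tau_i\le t\}}].
\]
Use the middle expression if $p^i_t\le1/2$ and the last one otherwise. With $\psi_i(z)=\frac12\wedge e^{-2z^2/\delta_i^2}$, we obtain the lower bound
\[
-\int_0^\infty p^i_t\wedge(1-p^i_t)\wedge\psi_i(z)\,dz
=-\int_0^\infty\!\!\int_0^{\psi_i(z)}\big(\one_{\{\tau_i^u>t\}}-\one_{\{\tau_i^{1-u}>t\}}\big)\,du\,dz .
\]
Take expectations in \eqref{greedy} and integrate in $t$. By \eqref{mix}, the expected penalty of $\tau$ is the average of those of the $\tau^u$. Proposition~\ref{growth} now gives
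\begin{equation}\label{rounded}
J(\tau)\ge U+\int_0^1Q(\tau^u)\,du-\sum_i\int_0^\infty\!\!\int_0^{\psi_i(z)}\E[\tau^u_i-\tau^{1-u}_i]\,du\,dz .
\end{equation}
In the last term, insert
\begin{equation}\label{split}
\tau_i^u-\tau_i^{1-u}\le(\tau^u_i-\sigma_i^{-z})^++(\sigma^z_i-\tau_i^{1-u})^++(\sigma_i^{-z}-\sigma^z_i).
\end{equation}
The first two terms contribute at most $\int_0^1Q(\tau^u)\,du$. The third gives \eqref{key}.

Finally, $r\mapsto\E[\sigma^r_i]$ is non-increasing with values in $[0,1/m]$, so
\[
\int_{\mathbb R}\E[\sigma_i^{r-z}-\sigma_i^{r+z}]\,dr\le2z/m.
\]
Since $\int_0^\infty2ze^{-2z^2/\delta_i^2}dz=\delta_i^2/2$, the second claim follows.
\end{proof}

\begin{remark}
Brownian motion plays no role in this section. The proofs apply to arbitrary independent filtrations satisfying the usual conditions, with continuous adapted $[0,1]$-valued processes in place of the $\Pi^i$.
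\end{remark}

\section{Sequential testing problems}
\label{4}

Throughout this section we consider symmetric testing, with arbitrary drifts $\mu_i$. To use \eqref{key} at a given cost, we must show that the optimal decentralised times depend on the cost in a Lipschitz way.

\subsection{The best decentralised procedure}

For a decentralised procedure, let $S_i(t)=\P(\tau_i>t)$ and $S=(S_1,\dots,S_n)$. We study
\begin{equation}\label{IF}
I_F(\tau)=\sum_i\E[Z^i_{\tau_i}]+K_F(\tau),\qquad K_F(\tau)=\int_0^\infty F(S(t))\,dt .
\end{equation}
Call $F:[0,1]^n\to[0,\infty)$ \emph{admissible} if it has the following properties.
\begin{itemize}
\item It is lower semi-continuous, and $F(0)=0$.
\item The function $F(s)-m'\sum_is_i$ is non-decreasing for some $m'>0$.
\item For each vector $e\ge0$, the increment $F(s+e)-F(s)$ is non-increasing in $s$.
\end{itemize}

Two cases are needed. The first is the \emph{multilinear extension} $F(s)=\E[c(A)]$ of $c$, where $A$ contains each $i$ independently with probability $s_i$. Then $I_F=J$ on decentralised procedures, and $\partial_iF(s)=\E[D_i(A\setminus\{i\})]\in[m,M]$. The second case, used in Section~\ref{5}, is $n=1$ and $F=C$ as in (SC3).

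\begin{lemma}\label{exist}
If $F$ is admissible, then $I_F$ is submodular and has a minimiser consisting of boundary rules.
\end{lemma}

\begin{proof}
The survival functions satisfy $S_{\tau\vee\tau'}-S_\tau=S_{\tau'}-S_{\tau\wedge\tau'}\ge0$ and $S_\tau\ge S_{\tau\wedge\tau'}$. The increment property thus gives submodularity on the class $\{K_F<\infty\}$. By Fatou's lemma and Lemma~\ref{topkis}(iii), there is a minimiser $\sigma$.

Fix $i$, and let $T_i$ be the essential supremum of $\sigma_i$. We have $T_i>0$, since an initial observation of length $\varepsilon$ costs $O(\varepsilon)$ and gains an amount of order $\sqrt\varepsilon$. For $t<T_i$, let $k_i(t)$ be the left partial derivative of $F$ in $s_i$ at $S(t)$, and put $k_i=\infty$ on $[T_i,\infty)$. Then $k_i\ge m'$ is non-decreasing, and $\int_0^{T_i}k_iS_i\,dt\le K_F(\sigma)$.

Since $F$ is concave in $s_i$, replacing $\sigma_i$ by a stopping time $\tau\le T_i$ changes $I_F$ by at most
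\[
\E\Big[Z^i_\tau+\int_0^\tau k_i(t)\,dt\Big]-\E\Big[Z^i_{\sigma_i}+\int_0^{\sigma_i}k_i(t)\,dt\Big].
\]
Hence $\sigma_i$ can be replaced by the boundary rule of Lemma~\ref{linear} without losing optimality. We do this for each $i$ in turn.
\end{proof}

The next lemma is where we use that all the $R^i$ start at zero.

\begin{lemma}\label{scale}
Let $F$ be admissible, and let $\sigma$ be a minimiser of $I_F$ consisting of boundary rules. For every $\theta>0$ there is a decentralised procedure $\sigma^{(\theta)}$, with $\sigma_i^{(\theta)}$ distributed as $\sigma_i/\theta^2$, such that the following holds. Let $\tilde F(s)=\kappa F(s)+r\sum_is_i$ be admissible, where $\kappa>0$, and let $\tilde\sigma$ minimise $I_{\tilde F}$.
\begin{itemize}
\item[(i)] If $\theta>1$ and $\theta F-\tilde F$ is strictly increasing, then $\tilde\sigma\ge\sigma^{(\theta)}$.
\item[(ii)] If $\theta<1$ and $\tilde F-\theta F$ is strictly increasing, then $\tilde\sigma\le\sigma^{(\theta)}$. This also holds if $\tilde\sigma$ minimises only over $\mathcal S$.
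\end{itemize}
\end{lemma}

\begin{proof}
Let $(R^{i,\theta},L^{i,\theta})$ solve \eqref{R} from zero, with parameter $\theta\mu_i$ and with the Brownian motion $B^i$ that drives $R^i$. Put
\[
I^\theta(\tau)=\theta K_F(\tau)-\sum_i\frac{\mu_i}4\E[L^{i,\theta}_{\tau_i}].
\]
By \eqref{gain}, $n/2+\theta I^\theta$ is the functional \eqref{IF} for the drifts $\theta\mu_i$ and the cost $\theta^2F$. The proof of Lemma~\ref{exist} therefore shows that $I^\theta$ is submodular and is minimised by boundary rules for the $R^{i,\theta}$.

The pair $\theta^{-1}(R^i_{\theta^2t},L^i_{\theta^2t})_{t\ge0}$ has the law of $(R^{i,\theta},L^{i,\theta})$. So the bijection $b\mapsto\theta^{-1}b(\theta^2\,\cdot)$ of boundaries divides the stopping times by $\theta^2$ in law, and the value of $I^\theta$ at the image is $\theta^{-1}$ times the original value of $I^1$. The image $\sigma^{(\theta)}$ of $\sigma$ thus minimises $I^\theta$.

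Up to an additive constant,
\[
(I^\theta-I_{\tilde F})(\tau)=\int_0^\infty(\theta F-\tilde F)(S(t))\,dt+\sum_i\frac{\mu_i}4\E\big[L^i_{\tau_i}-L^{i,\theta}_{\tau_i}\big].
\]
By \eqref{comp}, this is strictly increasing in $\tau$ in case (i) and strictly decreasing in case (ii). Both claims follow from Lemma~\ref{topkis}(ii). In case (ii), $\tilde\sigma$ is compared only with $\tilde\sigma\wedge\sigma^{(\theta)}$, which lies in $\mathcal S$ if $\tilde\sigma$ does.
\end{proof}

\begin{theorem}\label{unique}
For every admissible $F$, the functional $I_F$ has an almost surely unique minimiser, and it consists of boundary rules.

In particular, $U$ is attained by a unique decentralised procedure $\sigma$. Its $i$th component is the boundary rule of Lemma~\ref{linear} for the rate
\begin{equation}\label{rate}
k_i(t)=\E\big[D_i(A_t(\sigma)\setminus\{i\})\big]\in[m,M].
\end{equation}
\end{theorem}

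\begin{proof}
Take $\tilde F=F$ in Lemma~\ref{scale}. For $\theta>1$, every minimiser lies between $\sigma^{(\theta)}$ and $\sigma^{(1/\theta)}$. The $i$th components of two minimisers are therefore within $(\theta^2-\theta^{-2})\E[\sigma_i]$ in $L^1$. Letting $\theta\downarrow1$ gives uniqueness.

With the other components fixed, $J$ equals \eqref{lin} with the rate \eqref{rate}, up to a constant. The last statement thus follows from uniqueness.
\end{proof}

The procedure $\sigma$ can be computed by solving one-dimensional problems only.

\begin{proposition}
Let $\rho^0$ be any decentralised procedure. Let $\rho_i^{l+1}$ be the boundary rule of Lemma~\ref{linear} for the rate $\E[D_i(A_t(\rho^l)\setminus\{i\})]$. Then $\rho^l\to\sigma$ in $L^1$.
\end{proposition}

\begin{proof}
Let $F$ be the multilinear extension of $c$, and let $\sigma[\kappa]$ minimise $I_{\kappa F}$. For $\kappa'<\kappa$, Lemmas~\ref{topkis} and \ref{scale} give $\sigma[\kappa]\le\sigma[\kappa']$ and
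\[
\E[\sigma_i[\kappa]]\ge(\kappa'/\kappa)^2\,\E[\sigma_i[\kappa']].
\]
So $\sigma[\kappa]$ is $L^1$-continuous in $\kappa$. Its marginal laws have no atoms, so its survival functions $S^\kappa$ are continuous in $\kappa$, uniformly in $t$. The same holds for $k^\kappa_i=\partial_iF(S^\kappa)$. The time $\sigma_i[\kappa]$ is optimal for the rate $\kappa k_i^\kappa$.

By Lemma~\ref{topkis}(ii), $\rho^l\ge\sigma[\kappa]$ for all $l\ge1$ if $\kappa>M/m$. Let $\kappa_*$ be the infimum of those $\kappa>1$ for which $\rho^l\ge\sigma[\kappa]$ for all large $l$. Suppose that $\kappa_*>1$. Choose $1<\kappa'<\kappa_*<\kappa$ so close together that $k_i^\kappa<\kappa'k_i^{\kappa'}$ everywhere. For large $l$, the rate defining $\rho_i^{l+1}$ is at most $k_i^\kappa$. Hence $\rho^{l+1}\ge\sigma[\kappa']$, a contradiction.

Thus $\kappa_*=1$. In the same way, for each $\kappa<1$ we have $\rho^l\le\sigma[\kappa]$ for all large $l$. Continuity at $\kappa=1$ completes the proof.
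\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{upper}
In the symmetric testing problem, for every $n$, all drifts $\mu_i>0$ and every cost satisfying Assumption~\ref{ass},
\[
0\le U-V\le\sum_{i<j}\Big(\frac{\delta_{ij}}m\Big)^2=\Delta .
\]
Moreover, every procedure $\tau$ attaining $V$ satisfies
\[
\sum_{i=1}^n\big(m\,\E|\tau_i-\sigma_i|\big)^2\le16\Delta,
\]
where $\sigma$ is the procedure of Theorem~\ref{unique}.
\end{theorem}

\begin{proof}
Let $F$ be the multilinear extension of $c$, and let $x=z/m\in(0,1)$. By \eqref{cap}, $\sigma^z$ minimises $J_z$ over all decentralised procedures. Apply Lemma~\ref{scale}(i) to $\sigma^z$ with $\theta\downarrow1+x$, and Lemma~\ref{scale}(ii) to $\sigma^{-z}$ with $\theta\uparrow1-x$. This gives
\[
(1+x)^2\,\E[\sigma^z_i]\ge\E[\sigma_i]\ge(1-x)^2\,\E[\sigma_i^{-z}].
\]
By \eqref{mean}, $\E[\sigma_i^{-z}]\le1/(2m)$. Therefore
\begin{equation}\label{lip}
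\E[\sigma_i^{-z}-\sigma_i^z]\le\frac{4x}{(1+x)^2}\cdot\frac1{2m}\le\frac{2z}{m^2}.
\end{equation}
The outer inequality also holds for $z\ge m$, again by \eqref{mean}. Inserting it in \eqref{key} gives $U-V\le\sum_i\delta_i^2/(2m^2)=\Delta$.

Now let $\tau$ attain $V$. Equality in \eqref{cap} forces $\tau_i\vee\bar\sigma_i$ to be optimal for the constant rate $m$. By Lemma~\ref{quantile} and uniqueness in that problem, $\tau\le\bar\sigma$. Use \eqref{split} in \eqref{rounded} with $\sigma^{\pm2z}$ in place of $\sigma^{\pm z}$. Then
\[
U\ge J(\tau)\ge U+\frac12\int_0^1Q(\tau^u)\,du-2\Delta .
\]
For $\rho\in\mathcal S$, \eqref{lip} gives
\[
Q(\rho)\ge\sum_i\int_0^\infty\Big(\E|\rho_i-\sigma_i|-\frac{2z}{m^2}\Big)^+dz=\frac{m^2}4\sum_i\big(\E|\rho_i-\sigma_i|\big)^2 .
\]
The second claim follows from Jensen's inequality and \eqref{mix} with $H_t=|t-\sigma_i|$.
\end{proof}

\subsection{The lower bound}

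\begin{theorem}\label{lower}
In the symmetric testing problem, suppose that all drifts and all marginal costs lie in a compact interval $\Lambda\subset(0,\infty)$. Then there is $\eta>0$, depending only on $\Lambda$, such that
\[
U-V\ge\eta\sum_{i<j}\underline\delta_{ij}^2 .
\]
\end{theorem}

\begin{proof}
Below, $\eta\in(0,1)$ depends only on $\Lambda$ and may decrease from line to line. By Theorem~\ref{unique} and Lemma~\ref{linear}, the boundaries $b_i$ of $\sigma$ take values in an interval $[b_-,b_+]\subset(0,\infty)$ that depends only on $\Lambda$. Hence $\eta\le S_j(3)\le S_j(1)\le1-\eta$ for all $j$.

We prolong a test when unusually many of the tests that make it cheaper are still running at time $1$. Put $\underline\delta_i^2=\sum_{j\ne i}\underline\delta_{ij}^2$ and
\[
\xi_i=\sum_{j\ne i}\underline\delta_{ij}\big(\one_{\{\sigma_j>1\}}-S_j(1)\big),\qquad E_i=\{\xi_i>0\}.
\]
For $d_i\in[0,1]$, let $\sigma_i'=\inf\{t:R^i_t\ge b_i(t)+d_i\}$. Let $\tau_i=\sigma_i'$ on $E_i\cap\{\sigma_i>1\}$, and $\tau_i=\sigma_i$ otherwise. With $D^i_t=D_i(A_t(\sigma)\setminus\{i\})$, submodularity gives
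\[
c(A_t(\tau))-c(A_t(\sigma))\le\sum_iD^i_t\,\one_{\{\sigma_i\le t<\tau_i\}}.
\]
The variable $D^i_t$ has mean $k_i(t)$, and $(D^i_t,E_i)$ is independent of coordinate $i$. The last part of Lemma~\ref{linear} therefore yields
\begin{equation}\label{improve}
J(\tau)-U\le\sum_i\Big(Md_i^2+\int_1^\infty\Cov(D^i_t,\one_{E_i})\,\P(1<\sigma_i\le t<\sigma'_i)\,dt\Big).
\end{equation}

We first estimate the covariance. Both $\one_{E_i}$ and $-D^i_t-\sum_{j\ne i}\underline\delta_{ij}\one_{\{\sigma_j>t\}}$ are non-decreasing functions of the independent variables $\sigma_j$. By Harris' inequality they are non-negatively correlated. Thus, for $t\ge1$,
\begin{align*}
-\Cov(D^i_t,\one_{E_i})&\ge\sum_{j\ne i}\underline\delta_{ij}\Cov(\one_{\{\sigma_j>t\}},\one_{E_i})\\
&=\sum_{j\ne i}\underline\delta_{ij}\frac{S_j(t)}{S_j(1)}\Cov(\one_{\{\sigma_j>1\}},\one_{E_i}).
\end{align*}
All terms are non-negative, and for $t\le3$ their sum is at least $\eta\E[\xi_i^+]$. We have $\E[\xi_i]=0$, $\E[\xi_i^2]\ge\eta\underline\delta_i^2$ and $\E[\xi_i^4]\le3\underline\delta_i^4$. H\"older's inequality then gives $\E[\xi_i^+]\ge\eta\underline\delta_i$.

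Next we show that
\begin{equation}\label{anti}
\P(1<\sigma_i\le2,\ \sigma_i'>3)\ge\eta d_i .
\end{equation}
Let $f$ be the symmetric tent function of height one on $[1,2]$, and let $N=X^i_{3/2}-(X^i_1+X^i_2)/2$. Write $X^i_t-\mu_it/2=\chi_t+Nf(t)$. Then $N$ is centred Gaussian with variance $1/4$, and it is independent of $\chi$. The event $\{\sup_{t\le3}|\chi_t|<b_-/2\}$ contains $\{\sup_{t\le3}R^i_t<b_-/6\}$, so its probability is at least $\eta$. On this event, the function
\[
\nu\mapsto\max_{1\le t\le2}\big(|\chi_t+\nu f(t)|-b_i(t)\big)
\]
is $1$-Lipschitz, negative at $0$, and at least $1$ at $2b_++1$. It therefore takes values in $(0,d_i)$ on a subset of $[0,2b_++1]$ of Lebesgue measure at least $d_i$. If $N$ falls in that subset, then the event in \eqref{anti} occurs. This proves \eqref{anti}.

Keeping only $t\in[2,3]$ in \eqref{improve}, we obtain
\[
J(\tau)-U\le\sum_i\big(Md_i^2-\eta\underline\delta_id_i\big).
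\]
Since $\underline\delta_i\le\sum_{j\ne i}\underline\delta_{ij}\le M$, we may take $d_i=\eta\underline\delta_i/(2M)$, which proves the theorem.
\end{proof}

\begin{remark}
In (SC2), Theorems~\ref{upper} and \ref{lower} show that $U-V$ is comparable to $\sum_{i<j}d_{ij}^2$, with constants depending only on $\Lambda$. In (SC1), $U-V$ is of exact order $(1-2\gamma)^2$ as $\gamma\uparrow1/2$. In (SC3) with a common drift, $C\in C^2[0,1]$ and $C''<0$, it stays between two positive constants for all $n\ge2$.
\end{remark}

\section{Many coordinates}
\label{5}

We now consider (SC3) with identical coordinates, and we write $V^n$ and $U^n$ for the two values. The limit problem concerns a single coordinate:
\begin{equation}\label{limit}
v=\inf_\tau\Big\{\E[Z_\tau]+\int_0^\infty C(\P(\tau>t))\,dt\Big\}.
\end{equation}
By Jensen's inequality, applying one rule $\tau$ independently to all coordinates gives a risk of at most $n$ times the expression in braces. In particular, $V^n\le U^n\le nv$.

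\subsection{Convergence}

\begin{theorem}\label{many}
Consider (SC3) with identical coordinates.
\begin{itemize}
\item[(i)] For general priors and penalties, $V^n/n\to v$.
\item[(ii)] For symmetric testing and $C\in C^2[0,1]$,
\[
0\le nv-V^n\le\frac{\|C''\|_\infty}{2C'(1)}+\frac{\|C''\|_\infty^2}{2C'(1)^2}\qquad\text{for all }n.
\]
\item[(iii)] For general priors and penalties and $C\in C^2[0,1]$, let $v_r$ be the value of \eqref{limit} for the cost $C(s)+rs$. Then $nv_r-V^n_r$ is bounded in $n$ for almost every $r>0$.
\end{itemize}
\end{theorem}

\begin{proof}
First let $C\in C^2[0,1]$. For $\rho\in\mathcal S$, let $\bar S$ be the average of the survival functions $S_i$. The fraction $|A_t(\rho)|/n$ has mean $\bar S(t)$ and variance at most $\bar S(t)/n$. Taylor's formula and concavity give
\[
\E[c(A_t(\rho))]\ge\sum_iC(S_i(t))-\tfrac12\|C''\|_\infty\bar S(t).
\]
By \eqref{mean} and $m\ge C'(1)$, it follows that
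\begin{equation}\label{taylor}
0\le nv_r-U^n_r\le\frac{\|C''\|_\infty}{2C'(1)},\qquad r\ge0 .
\end{equation}
Together with Theorem~\ref{upper} and \eqref{volume}, this proves (ii). Since $\delta_i^2\le\|C''\|^2_\infty/n$, \eqref{key} and \eqref{mean} give $U^n-V^n=O(\sqrt n)$. This proves (i) for smooth $C$.

For general $C$, fix $\varepsilon\in(0,1)$. A Bernstein polynomial $\hat C$ of $C$ of high degree satisfies the conditions of (SC3), with $\hat C\le C$ everywhere and $C\le(1+\varepsilon)\hat C$ on $[\varepsilon,1]$. Let $\hat v$ be its value in \eqref{limit}. Truncating a stopping time when its survival function first falls to $\varepsilon$ or below adds at most $\varepsilon$ to the expected penalty. Hence $v\le(1+\varepsilon)\hat v+\varepsilon$. Since $\liminf V^n/n\ge\hat v$, part (i) follows.

For (iii), note that $r\mapsto v_r$ is concave. For almost every $r>0$ there is thus a constant $\beta$ such that $2v_r-v_{r-z}-v_{r+z}\le\beta z^2$ for $0\le z\le r$. Fix such an $r$; below, $\beta$ may increase but does not depend on $n$. The number $N(r)=\sum_i\E[\sigma_i^r]$ is a supergradient of the concave function $r\mapsto U^n_r$. For $0<z\le r/2$, \eqref{taylor} therefore gives
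\[
z\big(N(r-z)-N(r+z)\big)\le2U^n_r-U^n_{r-2z}-U^n_{r+2z}\le\beta(nz^2+1).
\]
The difference $N(r-z)-N(r+z)$ is non-decreasing in $z$ and at most $n/C'(1)$. It is therefore at most $\beta(nz+\sqrt n)$ for all $z>0$. Inserting this in \eqref{key} shows that $U^n_r-V^n_r$ is bounded, and \eqref{taylor} completes the proof.
\end{proof}

\subsection{Deadlines}

We return to symmetric testing. By Theorem~\ref{unique}, problem \eqref{limit} has a unique solution $\sigma$, and it is a boundary rule. Let $b$ be its boundary and $S$ its continuous survival function. The \emph{deadline}
\[
T=\inf\{t:b(t)=0\}\in(0,\infty]
\]
is the essential supremum of $\sigma$.

\begin{theorem}\label{deadline}
For symmetric testing and $C$ as in (SC3), the deadline is finite if and only if $\int_0^1s\,C(s)^{-2}\,ds<\infty$. Moreover,
\begin{equation}\label{Tbound}
T\le\frac{\mu^2}{16}\Big(\frac1{C(1)^2}+\int_0^1\frac s{C(s)^2}\,ds\Big).
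\end{equation}
\end{theorem}

\begin{proof}
Put $\ell(s)=s/C(s)$, which is non-decreasing by concavity. For $t<T$, let $e(t)=\E[\sigma-t\,|\,\sigma>t]$. Comparing $\sigma$ with $\sigma\wedge t$ gives
\[
C(S(t))\,e(t)\le\int_t^\infty C(S(t'))\,dt'\le\frac\mu4\E[L_\sigma-L_{\sigma\wedge t}].
\]
Let $R^0$ be the driftless reflected process that is driven by $B$ and starts from zero at time $t$. By \eqref{comp}, optional sampling and the Cauchy--Schwarz inequality,
\[
\E[L_\sigma-L_{\sigma\wedge t}]\le\E[R^0_\sigma\one_{\{\sigma>t\}}]\le S(t)\sqrt{e(t)}.
\]
Thus $e(t)\le\mu^2\ell(S(t))^2/16$.

Let $q(s)=\inf\{t:S(t)\le s\}$ and $H(s)=s^{-1}\int_0^sq(s')\,ds'$. Then $H(1)=e(0)$, $H(0+)=T$, and $H'(s)=-e(q(s))/s$ almost everywhere. Integration gives \eqref{Tbound}.

Conversely, suppose that $T<\infty$. We may assume that $C(0+)=0$, since otherwise the integral is finite. Below, $\eta>0$ does not depend on $t$ and may decrease from line to line.

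We first bound the boundary from below. Fix $t<T$ and $\varepsilon\le1$. On $\{\sigma>t\}$, replace $\sigma$ by $\sigma\vee(t+\varepsilon)$. The extra cost is at most $\varepsilon C(S(t))$. On this event the original penalty is at least $G(b(t))\ge\frac12-\frac\mu4b(t)$. By \eqref{comp} and the supermartingale property of $G(R)$, the new penalty has conditional mean at most $\E_0[G(R_\varepsilon)]\le\frac12-\eta\sqrt\varepsilon$. Optimality therefore gives
\[
\eta\sqrt\varepsilon-\frac\mu4b(t)\le\frac{\varepsilon}{\ell(S(t))}.
\]
We may assume that $\eta\le C(1)$ and take $\sqrt\varepsilon=\eta\ell(S(t))/2$. After decreasing $\eta$, we obtain
\begin{equation}\label{blow}
b(t)\ge\eta\,\ell(S(t)),\qquad t<T .
\end{equation}

Next we bound the survival probability from below. With $\Theta(t)=\int_0^tb(s)^{-2}ds$, we claim that
\begin{equation}\label{ball}
S(t)\ge\eta\,b(t)\,e^{-5\Theta(t)},\qquad T/2\le t<T .
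\end{equation}
The event $\{\sigma>t\}$ contains the intersection of the independent events
\[
\{R_t<b(t)/2\}\quad\text{and}\quad\{|W_s-(s/t)W_t|<b(s)/2\text{ for all }s\le t\}.
\]
The first has probability at least $\eta b(t)$. For the second, reverse the time of the bridge and put $\alpha(s)=b(t-s)/2$. By Anderson's inequality \cite{A}, adding an independent term to a centred Gaussian process cannot increase the probability of a symmetric convex set. The second event thus has probability at least
\[
\P\big(|W_s|<\alpha(s)\text{ for all }s\le t\big).
\]
Let $\omega$ be the first positive zero of the cosine. Since $\alpha$ is non-decreasing,
\[
\cos\Big(\frac{\omega W_s}{\alpha(s)}\Big)\exp\Big(\frac{\omega^2}2\int_0^s\alpha(s')^{-2}\,ds'\Big)
\]
is a submartingale until $|W|$ reaches $\alpha$. The last probability is therefore at least $e^{-2\omega^2\Theta(t)}$. As $2\omega^2<5$, this proves \eqref{ball}.

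Combining \eqref{blow} and \eqref{ball} gives
\[
C(S(t))\ge y(t):=\eta_0e^{-5\Theta(t)},\qquad T/2\le t<T,
\]
for some fixed $\eta_0>0$. Since $S(T-)=0$ and $C(0+)=0$, the function $y$ decreases to zero as $t\uparrow T$. Also $dt=-b^2\,dy/(5y)$, and $b(t)\ge\eta\,\ell(C^{-1}(y(t)))$ by \eqref{blow}. Hence, with $s_0=C^{-1}(y(T/2))$,
\[
\frac T2\ge\eta\int_0^{C(s_0)}\ell(C^{-1}(y))^2\,\frac{dy}y=\eta\int_0^{s_0}\frac{s^2C'(s)}{C(s)^3}\,ds .
\]
Integration by parts now yields
\[
\int_0^{s_0}\frac s{C(s)^2}\,ds\le\frac{\ell(s_0)^2}2+\int_0^{s_0}\frac{s^2C'(s)}{C(s)^3}\,ds<\infty.\qedhere
\]
\end{proof}

\begin{remark}
A linear cost gives the classical test, which has no deadline. Every positive overhead gives a deadline, and so does every power $C(s)=s^p$ with $0<p<1$. For $C(s)=s(2-\log s)^p$ with $0\le p\le1$, there is a deadline exactly when $p>1/2$.
\end{remark}

\end{document}
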